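# Multi-Layer Matérn Kernel Machines: Polynomial-Time Regression at Any Fixed Depth and a Conditionally Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer kernel machines model a regression function as a composition of $L$ maps from reproducing kernel Hilbert spaces. The known optimal risk bounds for this model rely on procedures with no known efficient implementation. We study what can be achieved in polynomial time, for Matérn layers of smoothness greater than one and a fixed architecture. For a common smoothness $\nu$, we construct an estimator that runs in time polynomial in the sample size $n$ and has mean squared error
$$O\big(n^{-\min\{1/2,\ \nu/(\nu+L-1)\}}\big)$$
for every choice of layer widths and every design on the unit cube, under sub-Gaussian noise. The constants and the degree of the running time depend on the architecture. If the smoothness grows by at least one per layer, the estimator attains the minimax rate up to logarithms. Conversely, assuming that random sparse noisy linear equations over large prime fields are hard, no larger exponent is attainable in polynomial time for all widths and designs. Under that assumption, the rate $n^{-1/2}$, which unlimited computation attains at every depth, is efficiently attainable for all widths if and only if $L\le\nu+1$. The lower bound holds unconditionally for estimators that are polynomials of degree at most $n^{c}$ in the responses, for a small $c>0$.

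## 1 Introduction

Suppose that we observe $n$ independent pairs $(x_i,y_i)$ with
$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $x_i\in[0,1]^d$ has an unknown law $\rho_X$. The errors are independent of the covariates and satisfy $\mathbb E e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$. When $f^*$ lies in a reproducing kernel Hilbert space (RKHS) with a bounded kernel, kernel ridge regression (KRR) runs in polynomial time and has mean squared error $O(n^{-1/2})$ in any dimension. Eigenvalue decay gives faster, minimax optimal rates (Caponnetto and De Vito, 2007), and random features preserve these rates at lower cost (Rudi and Rosasco, 2017).

A single RKHS is often too rigid. Dai and Zhong (2024) therefore consider the multi-layer model
$$f^*=f_L\circ\cdots\circ f_1,\qquad f_l\in\mathcal H_l, \tag{2}$$
with Gaussian and Matérn spaces $\mathcal H_l$ as the main examples; see also Bohn et al. (2019). Their aim is an estimator that is both fast and optimal. Their risk bound, however, concerns a global minimizer of a nonconvex loss, while their optimization result gives only an approximately stationary point. The same gap appears in the wider theory of compositions, where optimal rates are proved for exhaustive model selection or for globally optimized networks (Baraud and Birgé, 2014; Schmidt-Hieber, 2020; Jacot et al., 2025). One can ignore the layers and use only the smoothness of $f^*$, but the resulting exponent tends to zero as $d$ grows. This leaves open whether any efficient method has a KRR-type guarantee for (2).

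In this paper, we address this question for Matérn layers with parameters $\nu_1,\dots,\nu_L>1$. The central quantity is
$$\Delta^*=\min\Big\{\frac12,\ \min_{2\le l\le L}\frac{\nu_l}{\nu_l+l-1}\Big\}. \tag{3}$$
For every fixed architecture, we give a polynomial-time estimator with risk $O(n^{-\Delta^*})$. It needs no condition on the design, and no monotonicity, rank or identifiability condition on the layers. When $\nu_l\ge\nu_1+l-1$ for all $l$, it is minimax optimal up to logarithms.

We further show that $\Delta^*$ is the best polynomial-time exponent valid for all widths and designs, assuming the hardness of sparse noisy linear equations over large fields. For a common smoothness $\nu$, the exponent $\nu/(\nu+L-1)$ is that of Stone (1982) for a $\nu$-smooth function of $2(L-1)$ variables. In this sense depth takes over the role of dimension for efficient estimators, although it does not affect the minimax exponent at equal widths. The better studied binary hardness assumption gives the same lower bound with $L-1$ variables.

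The closest earlier constructions are of two kinds. Juditsky et al. (2009) treat two layers with a scalar hidden unit and smoothness at most two. They search over local approximations of the inner function, an idea that we also use. Zhang et al. (2016) learn deep networks with suitable analytic activations by embedding them in one fixed RKHS. Efficient methods are also known for particular geometric inner maps (Wu and Maggioni, 2026). To our knowledge, no polynomial-time rate with an exponent bounded away from zero over all widths was known for finitely smooth layers of arbitrary depth. On the negative side, hardness of improper learning has been derived from random constraint satisfaction and cryptographic problems when the dimension grows (Barak and Moitra, 2016; Daniely and Vardi, 2021; Song et al., 2021). We follow that approach, but our function class is fixed and only $n$ grows.

Section 2 constructs the estimator, and Section 3 gives its rate and cost. Section 4 presents the lower bounds, and Section 5 concludes. The remaining proofs are in the Appendix.

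## 2 Tree-Structured Kernel Machines

The construction has four steps. Step 1 lists polynomially many cells, each of which is a local guess for the hidden layers. Step 2 attaches a kernel to each cell. Step 3 assembles the cells into trees and forms a convex model. Step 4 fits this model by the Frank–Wolfe method (Jaggi, 2013), whose linear step is solved by dynamic programming. Algorithm 1 gives a summary. The output need not itself be a composition.

> **Algorithm 1** (Tree-structured kernel machine).
>
> *Input:* the data, the widths $d_l$, the parameters $\nu_l$ and the radius $B$.
>
> 1. List the cells of Section 2.2.
> 2. Compute the kernel matrix (5) of each cell.
> 3. Define the convex set $\mathcal M$ by (7) and (8), and put $f^{[0]}=0$.
> 4. For $t=0,\dots,n-1$:
>    - compute the residuals $r_i=y_i-f^{[t]}(x_i)$;
>    - find $g\in\mathcal M$ maximizing $\sum_i r_ig(x_i)$, as in Section 3.3;
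>    - put $f^{[t+1]}=f^{[t]}+\frac{2}{t+2}(g-f^{[t]})$.
>
> *Output:* $\widehat f=f^{[n]}$.

### 2.1 The multi-layer class

Fix $L\ge2$, widths $d_1=d,d_2,\dots,d_L$ with $d_{L+1}=1$, a radius $B>0$, and parameters $\nu_l>1$. Let $\mathcal H_l$ be the RKHS of a Matérn kernel on $\mathbb R^{d_l}$ with parameter $\nu_l$, any fixed length scale, and value one on the diagonal. Up to equivalence of norms, $\mathcal H_l$ is the Sobolev space $H^{s_l}(\mathbb R^{d_l})$ with $s_l=\nu_l+d_l/2$.

Let $\mathcal F$ be the set of compositions (2), restricted to $[0,1]^d$, in which every coordinate of $f_l:\mathbb R^{d_l}\to\mathbb R^{d_{l+1}}$ has $\mathcal H_l$-norm at most $B$. These coordinates are bounded by $B$ and uniformly Lipschitz. Put
$$\theta_l=\frac{d_l}{d_l+2\nu_l}<1,\qquad \Theta_l=\sum_{t<l}\theta_t,\qquad \mu=\min_l(\nu_l-\Theta_l),\qquad \kappa=\max_l\frac{\Theta_l}{\nu_l}.$$
Constants $C$ may change from line to line and depend only on the class $\mathcal F$ and on $\sigma$. We fix a sufficiently large constant $C_0$ of this kind and assume that $n$ is large.

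### 2.2 Cells and their kernels

Let $\Omega_l=[-\bar B,\bar B)^{d_l}$ with $\bar B=\lceil B\rceil+2$. A *cube* of layer $l$ is a half-open dyadic subcube of $\Omega_l$ of level at most $C_0+\log_2n$. A *grid polynomial* on such a cube is an $\mathbb R^{d_{l+1}}$-valued polynomial of degree less than $s_l$. In the coordinates that map the cube onto $[0,1)^{d_l}$, its coefficients must lie in $n^{-2}\mathbb Z\cap[-C_0,C_0]$.

A *cell* is a list $\mathsf c=(Q_1,P_1,\dots,Q_{L-1},P_{L-1})$, where $Q_l$ is a cube of layer $l$ and $P_l$ is a grid polynomial on it. There are at most $n^C$ cells. A cell defines guesses for the hidden values,
$$u_1(x)=x,\qquad u_{l+1}(x)=P_l(u_l(x)),$$
and a region
$$X_{\mathsf c}=\{x\in[0,1]^d:\ u_l(x)\in Q_l\text{ for }l<L,\ \ u_L(x)\in\Omega_L\}.$$

In every dimension we use the multi-scale Gaussian kernel
$$G(u,u')=\sum_{j\ge0}\frac{\exp(-4^j|u-u'|^2)}{(j+1)(j+2)}, \tag{4}$$
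which satisfies $G(u,u)=1$. The kernel of a cell is
$$K_{\mathsf c}(x,x')=\prod_{l=1}^LG\big(u_l(x),u_l(x')\big),\qquad x,x'\in X_{\mathsf c}. \tag{5}$$
We write $\|\cdot\|_G$ and $\|\cdot\|_{\mathsf c}$ for the two RKHS norms. Both dominate the supremum norm.

### 2.3 Trees and the convex model

A *tree* is built as follows. Partition $\Omega_1$ into cubes and choose a grid polynomial on each. Separately for each of these cubes, partition $\Omega_2$ and choose polynomials, and continue through layer $L-1$. The leaves of a tree $T$ are cells with disjoint regions. Let $|T|$ be their number, and define
$$\mathcal G(N)=\Big\{\sum_{\mathsf c\in T}w_{\mathsf c}\mathbf 1_{X_{\mathsf c}}:\ |T|\le N,\ \|w_{\mathsf c}\|_{\mathsf c}\le1\Big\}.$$
Different branches may make inconsistent guesses about the same layer. This relaxation is what makes optimization tractable.

For $\mathbf k\in\{0,1,\dots\}^L$, write $|\mathbf k|=\sum_lk_l$, $\nu\cdot\mathbf k=\sum_l\nu_lk_l$ and $\Theta\cdot\mathbf k=\sum_l\Theta_lk_l$. Set
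$$a_{\mathbf k}=C_0\,2^{-\nu\cdot\mathbf k}\prod_l(k_l+1),\qquad N_{\mathbf k}=C_0(|\mathbf k|+1)^{2L}\,4^{\Theta\cdot\mathbf k}. \tag{6}$$

Coarse scales are fitted by piecewise polynomials. Divide $[0,1]^d$ into $2^{Jd}$ equal cubes. Let $\mathcal V$ consist of the functions that on each cube, in local coordinates $t\in[0,1]^d$, have the form $\sum_\alpha c_\alpha t^\alpha$ with $\max_i\alpha_i\le\log_2n$ and $|c_\alpha|\le C_02^{-|\alpha|}$. The model is the Minkowski sum
$$\mathcal M=\mathcal V+\sum_{\mathbf k\in\Lambda}a_{\mathbf k}\operatorname{conv}\mathcal G(N_{\mathbf k}),\qquad \Lambda=\{\mathbf k:\ |\mathbf k|>J,\ \nu\cdot\mathbf k\le U\}, \tag{7}$$
where
$$(J,U)=\begin{cases}\Big(\Big\lfloor\dfrac{\log_2n}{2d+2\mu}\Big\rfloor,\ \log_2n\Big),&\mu>0,\\[2mm] \Big(0,\ \dfrac{\log_2n}{2+2\kappa}\Big),&\mu\le0.\end{cases} \tag{8}$$
The set $\mathcal M$ is convex and symmetric. Since $\sum_{\mathbf k}a_{\mathbf k}<\infty$, its members are bounded by a constant.

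Least squares over $\mathcal M$ is a form of multiple kernel learning (Lanckriet et al., 2004) with one kernel per tree. Searching over dyadic partitions with polynomial geometry follows Donoho (1997) and Le Pennec and Mallat (2005). Here that search is nested through the hidden layers.

## 3 Statistical Estimation

### 3.1 Definitions

The worst-case risk of an estimator is
$$\mathcal R_n(\widehat f)=\sup\ \mathbb E\|\widehat f-f^*\|_{L^2(\rho_X)}^2,$$
where the supremum is over $f^*\in\mathcal F$, all designs $\rho_X$, and all error laws allowed in (1). An estimator is *polynomial-time* if a possibly randomized algorithm, reading its inputs to polynomially many bits, computes $\widehat f(x)$ at any query $x$ in time $n^{O(1)}$. The parameters of $\mathcal F$ and $\sigma>0$ are fixed computable numbers, and the polynomial may depend on them.

The following benchmark is standard; compare Jacot et al. (2025).

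**Proposition 1.** *With no restriction on computation,*
$$C^{-1}n^{-1/(1+\theta_1)}\le\inf_{\widehat f}\mathcal R_n(\widehat f)\le Cn^{-1/(1+\max_l\theta_l)}.$$

Thus the minimax exponent exceeds $1/2$ at every depth, and tends to $1/2$ as $d\to\infty$.

### 3.2 Convergence rates of estimation

**Theorem 1.** *Let $\nu_1,\dots,\nu_L>1$, and let the widths be arbitrary. Algorithm 1 is polynomial-time and satisfies $\mathcal R_n(\widehat f)\le Cn^{-\Delta}(\log n)^C$, where*
$$\Delta=\frac{d+2\mu}{2d+2\mu}\ \text{ if }\mu>0,\qquad\qquad \Delta=\min_l\frac{\nu_l}{\nu_l+\Theta_l}\ \text{ if }\mu\le0.$$
*In particular:*

*(a) $\mathcal R_n(\widehat f)=O(n^{-\Delta^*})$, with $\Delta^*$ as in (3).*

*(b) If $\nu_l\ge\nu_1+\Theta_l$ for all $l$, then $\widehat f$ is minimax optimal up to logarithms. This condition holds for all widths when $\nu_l\ge\nu_1+l-1$.*

Three remarks are in order. First, (a) and (b) follow directly from the general bound. If $\mu>0$, then $\Delta>1/2$. If $\mu\le0$, the minimum is attained at some $l\ge2$, where $\Theta_l<l-1$. In both cases $\Delta>\Delta^*$, which absorbs the logarithms. In (b) we have $\mu=\nu_1$, so $\Delta=1/(1+\theta_1)$ matches Proposition 1.

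Second, a Gaussian RKHS embeds continuously in every $H^s$. The risk bound therefore covers Gaussian layers, with any desired value of $\nu_l$.

Third, the proof rests on the following structural result.

**Proposition 2.** *Every $f^*\in\mathcal F$ has an expansion $f^*=\sum_{\mathbf k}F_{\mathbf k}$ with $\|F_{\mathbf k}\|_\infty\le a_{\mathbf k}$ such that:*

*(i) $F_{\mathbf k}\in a_{\mathbf k}\,\mathcal G(N_{\mathbf k})$ whenever $|\mathbf k|\le\log_2n$;*

*(ii) $\sum_{|\mathbf k|\le J}F_{\mathbf k}$ is within $C/n$ of $\mathcal V$ in the supremum norm.*

To see where (3) comes from, consider the part of $f_l$ at frequency $2^k$. It has amplitude about $2^{-\nu_lk}$, and its input must be located to accuracy $2^{-k}$. Each earlier layer needs at most about $4^k$ polynomial pieces for this, whatever its width. Hence about $4^{(l-1)k}$ cells suffice. The correlation with noise grows as the square root of the number of cells, so this part costs about $2^{(l-1-\nu_l)k}/\sqrt n$. In effect, each earlier layer uses up one derivative of layer $l$. Appendix A controls the interactions between layers, and Appendix B derives the risk bound.

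### 3.3 Computational complexities

Let $\mathcal L_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$.

**Proposition 3.** *Algorithm 1 uses $n^{O(1)}$ arithmetic operations and kernel evaluations. Its output satisfies*
$$\widehat f\in\mathcal M,\qquad \mathcal L_n(\widehat f)\le\inf_{f\in\mathcal M}\mathcal L_n(f)+C/n. \tag{9}$$

*Proof.* A linear functional is maximized separately over the polylogarithmically many summands of (7). On $\mathcal V$, each coefficient is set to an endpoint of its interval. On one cell, the maximum of $\sum_{x_i\in X_{\mathsf c}}r_iw(x_i)$ over $\|w\|_{\mathsf c}\le1$ is
$$S_{\mathsf c}(r)=\Big(\sum_{x_i,x_{i'}\in X_{\mathsf c}}r_ir_{i'}K_{\mathsf c}(x_i,x_{i'})\Big)^{1/2}. \tag{10}$$
It is attained by $\sum_{x_i\in X_{\mathsf c}}r_iK_{\mathsf c}(\cdot,x_i)/S_{\mathsf c}(r)$, or by zero if the score vanishes.

It remains to maximize $\sum_{\mathsf c\in T}S_{\mathsf c}(r)$ subject to $|T|\le N$. A state of the dynamic program consists of the choices made in layers before $l$, a cube of layer $l$, and a budget of leaves. There are two kinds of move. We may split the cube and divide the budget among its $2^{d_l}$ children. Or we may choose a grid polynomial and pass to $\Omega_{l+1}$, collecting the score (10) instead when $l=L-1$. There are polynomially many states and moves.

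Finally, let $E_t=\mathcal L_n(f^{[t]})-\inf_{\mathcal M}\mathcal L_n$ and $\gamma_t=2/(t+2)$. Convexity and the boundedness of $\mathcal M$ give $E_{t+1}\le(1-\gamma_t)E_t+C\gamma_t^2$. Hence $E_n\le C/n$. ∎

Finite precision is treated in Appendix B. The degree of the polynomial grows quickly with the widths, so the algorithm is not intended for practical use.

## 4 Computational Limits

### 4.1 Sparse noisy linear equations

Fix an integer $k$ and a noise rate $\eta\in(0,1)$, and let $p$ be prime. Draw $a_1,\dots,a_m\in\mathbb F_p^M$ independently. Each has a uniformly random support of size $k$ and independent uniform nonzero entries on that support. Given the pairs $(a_e,b_e)$, the task is to distinguish two cases.

- *Planted:* a hidden $\beta\in\mathbb F_p^M$ is uniform. Independently for each $e$, $b_e=\langle a_e,\beta\rangle$ with probability $1-\eta$, and $b_e$ is uniform otherwise.
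- *Null:* the $b_e$ are uniform and independent of everything else.

**Hypothesis $\mathsf H(\tau)$,** for $0<\tau\le1$. *For every $\tau'\in(0,\tau)$ there are arbitrarily large $k$ for which the following holds, for some $\eta\in(0,1)$ and some primes $p=p(M)\le M$. With $m=\lfloor M^{\tau'k}\rfloor$, no randomized polynomial-time test has both error probabilities tending to zero as $M\to\infty$.*

The usual conjecture for sparse parity with noise, where $p=2$, implies $\mathsf H(1/2)$. It goes back to Feige (2002) and Alekhnovich (2003). Over larger fields, the known polynomial-time spectral methods need about $M(pM)^{k/2-1}$ equations (Kocurek and Manohar, 2025; see also Agrawal et al., 2026). For $p\asymp M$ this is $M^{k-1}$, and $\mathsf H(1)$ holds unless that exponent can be reduced by a constant factor.

Hypothesis $\mathsf H(1)$ has received less scrutiny than $\mathsf H(1/2)$. A related conjecture of Ghosal et al. (2025), which asserts hardness for every sufficiently expanding support pattern, was recently refuted (arXiv:2612.38101). Our hypothesis concerns uniformly random supports only, and we know of no attack on it. We state the reduction for every $\tau$ and add an unconditional result in Section 4.3.

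### 4.2 The optimal polynomial-time exponent

**Theorem 2.** *Assume $\mathsf H(\tau)$. Let $2\le l\le L$ and*
$$\Delta'>\frac{\nu_l}{\nu_l+\tau(l-1)}.$$
*There is a $d_0$ such that, whenever $d_1,\dots,d_{l-1}\ge d_0$, no polynomial-time estimator has $\mathcal R_n(\widehat f)=O(n^{-\Delta'})$.*

Let $\Delta_{\rm poly}(d_1,\dots,d_L)$ be the supremum of the exponents attained by polynomial-time estimators. Theorems 1 and 2, together with the lower bound in Proposition 1, give the following.

**Corollary 1.** *Let $\nu_1,\dots,\nu_L>1$ and assume $\mathsf H(1)$. Then*
$$\inf_{d_1,\dots,d_L}\Delta_{\rm poly}=\lim_{\min_ld_l\to\infty}\Delta_{\rm poly}=\Delta^*.$$
*The rate $O(n^{-1/2})$ is attainable in polynomial time for all widths if and only if $\nu_l\ge l-1$ for every $l$.*

Table 1 summarizes the case of a common kernel. For Matérn-$3/2$ layers, $\Delta^*$ equals $1/2$, $3/7$ and $1/3$ at depths two, three and four. Under $\mathsf H(1)$, three sufficiently wide layers of this kind therefore rule out minimax optimality for every polynomial-time training method, including those based on random features.

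**Table 1.** Exponents valid for all widths and designs, with common smoothness $\nu>1$.

| Setting | Exponent |
|---|---|
| Optimal with unlimited computation | $1/2$ |
| Attained by Algorithm 1 | $\min\{1/2,\ \nu/(\nu+L-1)\}$ |
| Polynomial-time ceiling under $\mathsf H(1)$ | $\min\{1/2,\ \nu/(\nu+L-1)\}$ |
| Polynomial-time ceiling under $\mathsf H(1/2)$ | $\min\{1/2,\ 2\nu/(2\nu+L-1)\}$ |

The proof, in Appendix C, encodes an equation as a design point. Each of the first $l-1$ layers evaluates one part of the equation from a lookup table, and layer $l$ reads the sum modulo $p$. The hard designs have finite support and depend on $n$.

### 4.3 An unconditional lower bound

Low-degree polynomials are a common restricted model of efficient estimation (Schramm and Wein, 2022). For them the same construction needs no hypothesis.

**Theorem 3.** *Let $\Delta'>\Delta^*$. There are $d_0$ and $c>0$ such that the following holds when all of $d_1,\dots,d_L$ are at least $d_0$. Suppose that $\widehat f(x)$ is a polynomial of degree at most $n^c$ in $y_1,\dots,y_n$, with coefficients depending arbitrarily on $x,x_1,\dots,x_n$. Then $\mathcal R_n(\widehat f)$ is not $O(n^{-\Delta'})$.*

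## 5 Conclusion

Compositions of Matérn layers of smoothness greater than one can be estimated in polynomial time at every fixed depth, with an exponent of at least $\Delta^*$ for all widths. Under $\mathsf H(1)$, this guarantee is sharp. When the smoothness increases by one per layer, the estimator is also minimax optimal, up to logarithms, at every choice of widths.

We have not determined the exact polynomial-time exponent at each fixed choice of widths outside Theorem 1(b). We also leave open layers with $\nu_l\le1$, lower bounds under the uniform design, and a sharp lower bound from the binary hypothesis alone.

## Appendix A. Proof of Proposition 2

We use complexified RKHSs, and the norm of a vector-valued function is the largest norm of a coordinate. The constants $C$ in this appendix do not depend on $C_0$. We write $K\preceq K'$ if $K'-K$ is positive semidefinite.

Three facts from Aronszajn (1950) are used. Pulling back a kernel along a map does not increase norms. Products satisfy $\|vw\|_{KK'}\le\|v\|_K\|w\|_{K'}$. If $K\preceq CK'$, then $\|w\|_{K'}\le\sqrt C\|w\|_K$.

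### A.1 The cell spaces are algebras

**Lemma 1.** *On $\mathbb R^D$, with $\widehat w$ denoting the Fourier transform,*
$$\|w\|_G^2\le C\int|\widehat w(\omega)|^2(1+|\omega|)^D\log^2(e+|\omega|)\,d\omega. \tag{11}$$
*Moreover, uniformly over cells,*
$$\|vw\|_{\mathsf c}\le C\|v\|_{\mathsf c}\|w\|_{\mathsf c},\qquad \|w\circ u_l\|_{\mathsf c}\le C\|w\|_G. \tag{12}$$

*Proof.* The kernel $\exp(-a|u-u'|^2)$ has spectral density $(4\pi a)^{-D/2}e^{-|\omega|^2/(4a)}$. Keep only the term of (4) with $2^j\le1+|\omega|<2^{j+1}$. This bounds the spectral density of $G$ below by $C^{-1}(1+|\omega|)^{-D}\log^{-2}(e+|\omega|)$, which proves (11).

Write (4) as $G=\sum_j\pi_jG_j$, where $\pi_j=1/((j+1)(j+2))$. Comparing spectral densities gives $G_iG_j\preceq2^DG_{j+1}$ for $i\le j$. Since $\sum_i\pi_i=1$ and $\pi_j\le3\pi_{j+1}$,
$$G^2\preceq2^{D+1}\sum_j\pi_jG_{j+1}\preceq3\cdot2^{D+1}G.$$
The Schur product theorem gives $K_{\mathsf c}^2\preceq CK_{\mathsf c}$, and the first inequality in (12) follows. For the second, fix $\chi_t\in C_c^\infty$ equal to one on $\Omega_t$. On $X_{\mathsf c}$ we have $w\circ u_l=(w\circ u_l)\prod_{t\ne l}\chi_t\circ u_t$, and $\|\chi_t\|_G\le C$ by (11). ∎

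### A.2 Adaptive partitions

The next lemma is the partition argument of Birman and Solomjak (1967), carried out in the norm $\|\cdot\|_G$.

**Lemma 2.** *Let $l<L$, let $g:\mathbb R^{d_l}\to\mathbb R^{d_{l+1}}$ satisfy $\|g\|_{\mathcal H_l}\le B$, and let $0\le j\le\log_2n$. There is a partition of $\Omega_l$ into at most $C(j+1)^24^{\theta_lj}$ cubes $Q$, with grid polynomials $P_Q$, such that $g-P_Q$ agrees on $Q$ with a function of $G$-norm at most $2^{-j}$.*

*Proof.* Put $D=d_l$ and drop the index $l$. Let $E(Q)$ be the squared order-$s$ Sobolev seminorm of $g$ on $Q$, summed over coordinates. For noninteger $s$ we use the Slobodeckij seminorm. Over disjoint cubes, $\sum_QE(Q)\le C$.

Rescale a cube of level $i$ to the unit cube. This multiplies the seminorm by $C2^{-i(s-D/2)}=C2^{-i\nu}$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) states that, on the unit cube, the $H^s$-distance to polynomials of degree less than $s$ is at most $C$ times the seminorm. By Sobolev extension, the remainder is therefore the restriction of some $w$ with
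$$\|w\|_{H^s(\mathbb R^D)}\le C2^{-i\nu}E(Q)^{1/2}.$$
Let $h=2\bar B2^{-i}$ be the side of $Q$. By (11), a change of variables, and $s>D/2$,
$$\|w(\cdot/h)\|_G^2\le C\int|\widehat w(\omega)|^2(h+|\omega|)^D\log^2(e+|\omega|/h)\,d\omega\le C(i+1)^24^{-i\nu}E(Q).$$

Starting from $\Omega_l$, split each cube for which the last bound exceeds $4^{-j-1}$. Since $\nu>1$, splitting stops by level $j+C$. With $Z=C(j+1)^24^j$, the number of split cubes is at most
$$\sum_{i\ge0}\min\{2^{iD},\,Z4^{-i\nu}\}\le CZ^{D/(D+2\nu)}.$$
This gives the stated number of cubes.

Each final polynomial is bounded by $B+1$ on its cube, so its local coefficients are bounded by $C$. Round them to $n^{-2}\mathbb Z$. The same extension and scaling argument shows that this adds at most $C(j+1)n^{-2}\le2^{-j-1}$ to the $G$-norm. ∎

### A.3 Mixed differences across layers

We use mixed differences, as in sparse grids (Bungartz and Griebel, 2004). We bound them by complex perturbation, as is done for parametric equations (Cohen et al., 2011).

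Let $f_l^j$ be obtained by restricting the Fourier transform of $f_l$ to $|\omega|\le2^j$, and put $\delta_l^j=f_l^j-f_l^{j-1}$ for $j\ge1$. These functions are entire and real on real arguments, and $\|f_l^j\|_{\mathcal H_l}\le B$. From (11) and $\nu_l>1$ we get
$$\|f_l^j\|_G\le C,\qquad \|\partial^\alpha f_l^j\|_G\le C2^{j(|\alpha|-1)}\ \ (|\alpha|\ge1),\qquad \|\partial^\alpha\delta_l^j\|_G\le C(j+1)2^{j(|\alpha|-\nu_l)}. \tag{13}$$
The constants do not depend on $j$ or $\alpha$.

For $\mathbf j=(j_1,\dots,j_L)$ write $F^{\mathbf j}=f_L^{j_L}\circ\cdots\circ f_1^{j_1}$. Given $\mathbf k$, put
$$j_l=k_l+\dots+k_L,\qquad j_{L+1}=0,\qquad A=\{l:k_l\ge1\},$$
and define
$$F_{\mathbf k}=\sum_{S\subseteq A}(-1)^{|S|}F^{\mathbf j-\mathbf 1_S}.$$

Telescope $F^{(J,\dots,J)}$ in its last index, from $0$ to $J$. In the term with last index $j_L$, telescope the preceding index from $j_L$ to $J$, and continue in this way. The terms are indexed by $J\ge j_1\ge\dots\ge j_L\ge0$, with a difference in index $l$ exactly when $j_l>j_{l+1}$. Thus, for every $J\ge0$,
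$$F^{(J,\dots,J)}=\sum_{|\mathbf k|\le J}F_{\mathbf k}. \tag{14}$$
The left side converges uniformly to $f^*$ as $J\to\infty$, because $f_l^J\to f_l$ uniformly and each $f_l$ is Lipschitz.

**The tree.** Let $|\mathbf k|\le\log_2n$. For each $l<L$, apply Lemma 2 to $g=f_l^{j_l}$ with $j=j_{l+1}$. Use the resulting partition and polynomials in every branch at layer $l$. Since
$$\sum_{l<L}\theta_lj_{l+1}=\Theta\cdot\mathbf k,$$
this tree has at most $N_{\mathbf k}$ leaves. Each polynomial is bounded by $B+1$ on its cube and so maps it into $\Omega_{l+1}$. The regions of the leaves therefore partition $[0,1]^d$.

**A bounded holomorphic family.** Fix a leaf $\mathsf c$. For $l\in A$, let $z_l\in\mathbb C$ satisfy
$$|z_l|\le R_l:=1+\frac{2^{\nu_lk_l}}{k_l+1}.$$
Define functions on $X_{\mathsf c}$ by
$$v_1(x)=x,\qquad v_{l+1}=(f_l^{j_l}+z_l\delta_l^{j_l})\circ v_l,$$
omitting the term with $z_l$ when $l\notin A$. We claim that
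$$\|v_l-u_l\|_{\mathsf c}\le C2^{-j_l}\quad(l\le L),\qquad\|v_{L+1}\|_{\mathsf c}\le C. \tag{15}$$

The first bound is trivial for $l=1$. Suppose that it holds for $l$. For $g=f_l^{j_l}$ or $g=\delta_l^{j_l}$, Taylor's formula gives, pointwise,
$$g\circ v_l=\sum_\alpha\frac{(\partial^\alpha g)\circ u_l}{\alpha!}\,(v_l-u_l)^\alpha.$$
By (12), the term with index $\alpha$ has norm at most $C\|\partial^\alpha g\|_G(C2^{-j_l})^{|\alpha|}/\alpha!$. By (13) and $\sum_\alpha C^{|\alpha|}/\alpha!=e^{Cd_l}$, both series converge in norm, and
$$\|v_{l+1}-f_l^{j_l}\circ u_l\|_{\mathsf c}\le C2^{-j_l}+CR_l(j_l+1)2^{-\nu_lj_l}.$$
The second term is absent when $l\notin A$. We have $R_l\le2\cdot2^{\nu_lk_l}/(k_l+1)$ and $j_l+1\le(k_l+1)(j_{l+1}+1)$. Hence the right side is at most
$$C2^{-j_l}+C(j_{l+1}+1)2^{-\nu_lj_{l+1}}\le C2^{-j_{l+1}}.$$
For $l<L$, Lemma 2 and (12) give $\|f_l^{j_l}\circ u_l-u_{l+1}\|_{\mathsf c}\le C2^{-j_{l+1}}$, which completes the induction step. For $l=L$, use $\|f_L^{j_L}\circ u_L\|_{\mathsf c}\le C$. There are only $L$ steps, so (15) follows.

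**Cauchy's formula.** For entire $\Phi$ and $R>1$,
$$\Phi(0)-\Phi(-1)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{\Phi(z)}{z(z+1)}\,dz,$$
and the integrating measure has total variation at most $1/(R-1)$. Apply this to $v_{L+1}(x)$ in each variable $z_l$, $l\in A$. The values $z_l=0$ and $z_l=-1$ select $f_l^{j_l}$ and $f_l^{j_l-1}$, so the result is $F_{\mathbf k}(x)$. Minkowski's inequality and (15) give
$$\|F_{\mathbf k}\|_{\mathsf c}\le C\prod_{l\in A}\frac1{R_l-1}=C\,2^{-\nu\cdot\mathbf k}\prod_l(k_l+1)\le a_{\mathbf k}.$$
This proves (i). Neither $F_{\mathbf k}$ nor $a_{\mathbf k}$ depends on $n$, so $\|F_{\mathbf k}\|_\infty\le a_{\mathbf k}$ holds for every $\mathbf k$.

**The coarse part.** Let $u$ be real and let $z$ be complex with $|z|_\infty\le C'2^{-J}$. Taylor's formula and (13) give $|f_l^J(u+z)-f_l^J(u)|_\infty\le C''2^{-J}$. Applying this through the layers shows that $t\mapsto F^{(J,\dots,J)}(x_0+2^{-J}t)$ is bounded by $C$ on the complex polydisc $|t|_\infty\le2$, for every real $x_0$.

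Its Taylor coefficients are therefore at most $C2^{-|\alpha|}$ in absolute value. Discarding those with $\max_i\alpha_i>\log_2n$ changes the function by at most $C/n$ on $[0,1]^d$. Taking $x_0$ to be the lower corner of each coarse cube and using (14) proves (ii). ∎

## Appendix B. Proof of Theorem 1

Write $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$, with norm $\|\cdot\|_n$, and identify functions with their values at the $x_i$. Put
$$\Gamma=\sum_{\mathbf k\in\Lambda}a_{\mathbf k}\sqrt{N_{\mathbf k}},\qquad \Psi=\frac{2^{Jd}(1+\log_2n)^d}{n}+\Gamma\sqrt{\frac{\log n}{n}}.$$
We use the offset method of Liang et al. (2015).

**Lemma 3.** *Fix the design points and a constant $\lambda>0$. If the $\xi_i$ are independent, centered and $\sigma$-sub-Gaussian, then*
$$\mathbb E\sup_{h\in2\mathcal M}\big\{\lambda\langle\xi,h\rangle_n-\|h\|_n^2\big\}\le C\Psi,$$
*where $C$ may also depend on $\lambda$.*

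*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathcal V$, and put $\zeta=\xi-\Pi\xi$. We have
$$\lambda\langle\Pi\xi,h\rangle_n-\|h\|_n^2\le\lambda^2\|\Pi\xi\|_n^2/4.$$
The mean of the right side is at most $C\operatorname{rank}(\Pi)/n$, which gives the first term of $\Psi$.

For a unit vector $v$, the variable $v^\top\zeta$ is $\sigma$-sub-Gaussian, so $\mathbb E\exp\{(v^\top\zeta)^2/(4\sigma^2)\}\le\sqrt2$. Let $n_{\mathsf c}$ count the design points in $X_{\mathsf c}$. The kernel matrix in (10) has trace $n_{\mathsf c}$. Thus $S_{\mathsf c}(\zeta)^2/n_{\mathsf c}$ is a convex combination of squares $(v^\top\zeta)^2$, and it satisfies the same exponential bound by Jensen's inequality. Since there are at most $n^C$ cells,
$$W:=\max_{\mathsf c:\,n_{\mathsf c}>0}\frac{S_{\mathsf c}(\zeta)^2}{n_{\mathsf c}}\quad\text{satisfies}\quad\mathbb EW\le C\log n.$$

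For $g\in\mathcal G(N)$ built on a tree $T$, disjointness of the regions gives
$$n\langle\zeta,g\rangle_n\le\sum_{\mathsf c\in T}\sqrt{Wn_{\mathsf c}}\le\sqrt{WNn}.$$
This bound passes to the convex hull. Since $\zeta$ is orthogonal to $\mathcal V$, we obtain $\sup_{h\in2\mathcal M}\langle\zeta,h\rangle_n\le2\Gamma\sqrt{W/n}$. ∎

**Empirical error.** Every $\mathbf k\in\Lambda$ has $|\mathbf k|\le U\le\log_2n$. By Proposition 2, there is an $f^\circ\in\mathcal M$ with
$$b:=\|f^\circ-f^*\|_\infty\le\frac Cn+\sum_{\nu\cdot\mathbf k>U}a_{\mathbf k}\le C(\log n)^C2^{-U}.$$
Let $\widehat h=\widehat f-f^\circ\in2\mathcal M$. From (9),
$$\|\widehat h\|_n^2\le2\langle\xi,\widehat h\rangle_n+2b\|\widehat h\|_n+C/n.$$
Using $2b\|\widehat h\|_n\le2b^2+\|\widehat h\|_n^2/2$ and rearranging gives
$$\|\widehat h\|_n^2\le\big\{8\langle\xi,\widehat h\rangle_n-\|\widehat h\|_n^2\big\}+8b^2+C/n.$$
By Lemma 3, $\mathbb E\|\widehat h\|_n^2\le C(\Psi+b^2)$.

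**Population error.** Let $\|\cdot\|_{n'}$ refer to an independent copy of the design. Then
$$\|h\|_{n'}^2-3\|h\|_n^2=2\big(\|h\|_{n'}^2-\|h\|_n^2\big)-\big(\|h\|_{n'}^2+\|h\|_n^2\big).$$
Swap the two samples at random, coordinate by coordinate. With independent uniform signs $\epsilon_i$, this gives
$$\mathbb E\sup_{h\in2\mathcal M}\big\{\|h\|_{L^2(\rho_X)}^2-3\|h\|_n^2\big\}\le2\,\mathbb E\sup_{h\in2\mathcal M}\big\{2\langle\epsilon,h^2\rangle_n-\|h\|_n^2\big\}.$$

Since $2\mathcal M$ is uniformly bounded, for any functional $\Phi$ we have
$$\Phi(h)+\Phi(h')+h(x_i)^2-h'(x_i)^2\le\Phi(h)+\Phi(h')+C|h(x_i)-h'(x_i)|.$$
After taking the supremum over $h,h'$, the absolute value can be dropped by symmetry. Hence $\epsilon_ih(x_i)^2$ may be replaced by $C\epsilon_ih(x_i)$ in the expected supremum, one index at a time, with the offset $-\|h\|_n^2$ unchanged. Lemma 3 bounds the result by $C\Psi$. Altogether,
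$$\mathbb E\|\widehat f-f^*\|_{L^2(\rho_X)}^2\le C(\Psi+b^2).$$

**Choice of parameters.** By (6), $\Gamma\le C(\log n)^C\max_{\mathbf k\in\Lambda}2^{\Theta\cdot\mathbf k-\nu\cdot\mathbf k}$.

If $\mu>0$, the maximum is at most $2^{-\mu J}$. Up to logarithms, (8) then bounds the risk by
$$\frac{2^{Jd}}n+\frac{2^{-\mu J}}{\sqrt n}+\frac1{n^2}\le Cn^{-(d+2\mu)/(2d+2\mu)}.$$
If $\mu\le0$, then $\kappa\ge1$ and the maximum is at most $2^{(\kappa-1)U}$. Up to logarithms, the risk is at most
$$\frac1n+\frac{2^{(\kappa-1)U}}{\sqrt n}+4^{-U}\le Cn^{-1/(1+\kappa)}.$$
These are the stated rates.

**Finite precision.** The argument uses the algorithm only through (9). Round all covariates, responses and queries down to multiples of $1/n$, and return zero on the exponentially unlikely event that some $|y_i|>n$. Apply the analysis to the rounded design. Since $f^*$ is Lipschitz, each response differs from one obeying (1) on that design by $O(1/n)$. Loss differences on $\mathcal M$ then change by $O(1/n)$.

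Membership of rational points in regions is decided exactly. Compute kernel values, residuals and scores to a sufficiently small inverse-polynomial error, rounding scores upward so that the selected functions remain in their unit balls. The normalized linear step then has error $O(1/n)$, and (9) is preserved. Together with Proposition 3, this proves the theorem. ∎

## Appendix C. Proofs of Proposition 1 and Theorems 2 and 3

We use one elementary estimate. Let $\psi_1,\dots,\psi_N$ be smooth and supported in $(-1/2,1/2)^{d_l}$, with all derivatives of order at most $\lceil s_l\rceil$ bounded by $H$. For distinct $\iota_i\in\mathbb Z^{d_l}$ and $0<h\le1$,
$$\Big\|\sum_i\psi_i(\cdot/h-\iota_i)\Big\|_{\mathcal H_l}\le CH\sqrt N\,h^{-\nu_l}. \tag{16}$$
Indeed, the supports are disjoint, so the Sobolev norm of integer order $q\le\lceil s_l\rceil$ is at most $CH\sqrt Nh^{d_l/2-q}$. Interpolation gives (16).

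In each dimension, fix a smooth $\psi$ supported in $(-1/2,1/2)^D$ and equal to one on $[-1/4,1/4]^D$. Let $\mathbf e$ denote the first coordinate vector.

### C.1 Proof of Proposition 1

On a bounded cube, the ball of $\mathcal H_l$ has supremum-norm metric entropy $O(\varepsilon^{-d_l/s_l})=O(\varepsilon^{-2\theta_l})$ (Birman and Solomjak, 1967). The layers are uniformly Lipschitz, so $\mathcal F$ has entropy $O(\varepsilon^{-2\max_l\theta_l})$. Least squares over an $\varepsilon$-net has risk $O(\varepsilon^2+\varepsilon^{-2\max_l\theta_l}/n)$. Optimizing $\varepsilon$ gives the upper bound.

For the lower bound, let every layer after the first be a small multiple of $\psi(u)\langle u,\mathbf e\rangle\mathbf e$. This shows that $\mathcal F$ contains the restrictions of a ball of $\mathcal H_1$. By (16), that ball contains all signed sums of about $h^{-d}$ bumps of width $h$ and height $C^{-1}h^{s_1}$. Take the uniform design, Gaussian noise and $h=n^{-1/(2s_1+d)}$. Assouad's lemma gives risk at least $C^{-1}h^{2s_1}=C^{-1}n^{-1/(1+\theta_1)}$. ∎

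### C.2 Evaluating a sparse equation through the layers

Fix the layer $l\ge2$, and put $r=l-1$, $\bar k=\lceil k/r\rceil$ and $d_0=2r\bar k+1$. Constants may now also depend on $k$, but not on $M$. Define
$$\gamma=3+r\max_t\nu_t,\qquad\lambda=M^{-\bar k/2-\gamma},\qquad\varepsilon=M^{-\lceil\nu_l(\bar k/2+\gamma)\rceil-2},\qquad\phi(S)=\cos(2\pi S/p).$$
For $S$ uniform on $\mathbb F_p$, the variable $\phi(S)$ has mean zero and variance at least $1/2$.

**Lemma 4.** *Let $d_1,\dots,d_r\ge d_0$, let $M$ be large, and let $p\le M$. There is a polynomial-time map $a\mapsto x(a)\in[0,1]^d$ on $k$-sparse vectors of $\mathbb F_p^M$ with the following property. For every $\beta\in\mathbb F_p^M$, some $f_\beta\in\mathcal F$ satisfies*
$$f_\beta(x(a))=\varepsilon\,\phi(\langle a,\beta\rangle)\quad\text{for all such }a.$$

*Proof.* Represent field elements by $0,\dots,p-1$. List the positions and values of the nonzero entries of $a$, and pad the list to length $r\bar k$ using position $1$ and value $0$. Divide it into $r$ groups, with positions $I_t\in\{1,\dots,M\}^{\bar k}$ and values $A_t\in\{0,\dots,M-1\}^{\bar k}$. Put
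$$h_t=(4M)^{-t},\qquad z_t=h_t\Big(I_t,\frac{A_t}{4M}\Big),\qquad x(a)=(0,z_1,\dots,z_r).$$
Unused coordinates are set to zero throughout. Note that $|z_t|_\infty\le h_{t-1}/4$. The integers $S_t=\sum_{t'\le t}\langle A_{t'},\beta_{I_{t'}}\rangle$ lie in $[0,kM^2]$, and $S_r\equiv\langle a,\beta\rangle\pmod p$.

For a small constant $c\in(0,1]$, we arrange that the input of layer $t\le r+1$ is
$$c^{t-1}(\lambda S_{t-1},0,\dots,0,z_t,\dots,z_r). \tag{17}$$
Fix $t\le r$. Let $\Pi_t:\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$ retain the first coordinate and the blocks after block $t$, and set the rest to zero. Let $\iota_I$ have $I$ in the first half of block $t$ and zeros elsewhere. Let $w^{(t)}$ be the second half of block $t$ of a vector $w$. Define
$$\psi_I(w)=4M\psi(w)\langle\beta_I,w^{(t)}\rangle,$$
$$f_t(u)=c\,\psi(u)\Pi_tu+c^t\lambda\,\mathbf e\sum_{I\in\{1,\dots,M\}^{\bar k}}\psi_I\Big(\frac{u}{c^{t-1}h_t}-\iota_I\Big).$$

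For large $M$ we have $\lambda kM^2\le h_r/4$. At the input (17), therefore, $\psi(u)=1$ and the argument of $\psi_{I_t}$ lies in $[-1/4,1/4]^{d_t}$. That bump equals $\langle\beta_{I_t},A_t\rangle$ and all others vanish. So the output is (17) with $t+1$ in place of $t$.

Choose $c$ so that the first term of each $f_t$ has norm at most $B/2$. By (16), the second has norm at most $C\lambda M^{2+\bar k/2+t\nu_t}\le C/M$.

Layer $l=r+1$ receives $c^r\lambda S_r\mathbf e$. Define
$$f_l(u)=c^{-(L-l)}\varepsilon\,\mathbf e\sum_{S=0}^{kM^2}\phi(S)\,\psi\Big(\frac{u}{c^r\lambda}-S\mathbf e\Big).$$
By (16), its norm is at most $C\varepsilon M\lambda^{-\nu_l}\le C/M$. Let every later layer be $u\mapsto c\,\psi(u)\langle u,\mathbf e\rangle\mathbf e$, which has norm at most $B$ when $c$ is small. For large $M$ all layers are admissible, and the final output is $\varepsilon\phi(S_r)$. ∎

Given $\tau'\in(0,1)$, set
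$$m=\lfloor M^{\tau'k}\rfloor,\qquad n=\lfloor m/(M\varepsilon^2)\rfloor.$$
Since $\gamma$ does not depend on $k$,
$$\lim_{k\to\infty}\lim_{M\to\infty}\frac{\log\varepsilon^{-2}}{\log n}=\frac{\nu_l/r}{\nu_l/r+\tau'}=\frac{\nu_l}{\nu_l+\tau'r}.$$
If $\Delta'$ exceeds this limit, then for every sufficiently large fixed $k$,
$$n^{-\Delta'}=o(\varepsilon^2)\qquad(M\to\infty). \tag{18}$$

The design draws an index $e$ uniformly from $\{1,\dots,m\}$ and returns $x(a_e)$. Let $n_e$ count the occurrences of $e$ in $n$ draws. Since $n/m\ge M^2$, Chernoff's inequality gives, with probability $1-o(1)$,
$$n_e\varepsilon^2\le2/M\quad\text{for all }e. \tag{19}$$
We use Gaussian noise and take $\sigma=1$. Other values of $\sigma$ change only constants.

### C.3 Proof of Theorem 2

Choose $\tau'<\tau$ with $\Delta'>\nu_l/(\nu_l+\tau'r)$. Take $k,\eta,p$ from $\mathsf H(\tau)$, with $k$ large enough for (18). Suppose that a polynomial-time estimator has risk $O(n^{-\Delta'})$. We construct a consistent test. The conversion of discrete labels to Gaussian observations follows the approach of Ma and Wu (2015) and Brennan et al. (2018).

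**Simulating the sample.** Given the equations, draw the $n$ design indices. If (19) fails, answer arbitrarily. Fix $e$ with $n_e\ge1$. For $S\in\mathbb F_p$, let $\pi_S$ be the density of $N(\sqrt{n_e}\,\varepsilon\phi(S),1)$ conditioned on $[-M^{1/4},M^{1/4}]$. Let $\bar\pi$ be the average of these densities. By (19), $\pi_S=(1+O(M^{-1/4}))\bar\pi$ uniformly. Hence
$$q_S=\frac{\pi_S-\eta\bar\pi}{1-\eta}=\big(1+O(M^{-1/4})\big)\bar\pi \tag{20}$$
is a probability density for large $M$.

Draw $Z_e$ from $q_{b_e}$. Give the $n_e$ observations with index $e$ the responses $Z_e/\sqrt{n_e}+g_i-\bar g$, where the $g_i$ are independent standard normals with average $\bar g$. All of this can be sampled in polynomial time, to the precision read by the estimator and with total variation error $o(1)$.

Run the estimator, and let $t_e$ be $\widehat f(x(a_e))/\varepsilon$ clipped to $[-1,1]$. Answer "planted" if
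$$V:=\frac1m\sum_et_e\phi(b_e)>\frac{1-\eta}4.$$

**The planted case.** Condition on the $a_e$, on $\beta$ and on the design indices, and write $S=\langle a_e,\beta\rangle$. The average of the densities (20) is $\bar\pi$. The $Z_e$ are therefore independent, with densities
$$(1-\eta)q_S+\eta\bar\pi=\pi_S.$$
Removing the truncation costs at most $me^{-\Omega(\sqrt M)}=o(1)$ in total variation. Without truncation, the responses with index $e$ are independent $N(\varepsilon\phi(S),1)$ variables.

By Lemma 4, the simulated sample is thus within $o(1)$ in total variation of a sample from (1) with $f^*=f_\beta$. By (18) and Markov's inequality,
$$\frac1m\sum_e\big(t_e-\phi(\langle a_e,\beta\rangle)\big)^2\to0$$
in probability. So $V$ differs by $o_P(1)$ from the average of $\phi(\langle a_e,\beta\rangle)\phi(b_e)$.

Now condition only on the $a_e$. These bounded terms have a common mean of at least $(1-\eta)/2$. Two of them are independent whenever their supports differ, which happens with probability $1-o(1)$. Their average therefore has variance $o(1)$, and the test answers "planted" with probability tending to one.

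**The null case.** Condition on the $a_e$, the design indices, the $Z_e$, the $g_i$ and the estimator's randomness. The $t_e$ are then fixed. The $b_e$ are independent, with probabilities proportional to $q_b(Z_e)$, or uniform if $n_e=0$. By (20), each $\phi(b_e)$ has conditional mean $O(M^{-1/4})$. Thus $V$ has conditional mean $o(1)$ and conditional variance at most $1/m$, and the test answers "null" with probability tending to one.

Since $n$ is polynomial in $M$, this contradicts $\mathsf H(\tau)$. ∎

### C.4 Proof of Theorem 3

If $\Delta'>1/2$, Proposition 1 applies once $d_1$ is large. Otherwise choose $l\ge2$ with $\Delta'>\nu_l/(\nu_l+l-1)$. Choose $\tau'<1$ and then $k$ so that (18) holds and $\tau'+1/k<1$. Fix $0<c_1<1-\tau'-1/k$, and let $p\in(M/2,M]$ be prime.

We first show that, with probability tending to one, any $t\le M^{c_1}$ of the $a_e$ are linearly independent. There are at most $(mp)^t$ choices of $t$ rows and nonzero multipliers. Fix one such choice. The union of the supports has a given size $v\le kt$ with probability at most $\binom Mv(kt/M)^{kt}$. Given the supports, the $v$ coordinates of the linear combination are independent, and each vanishes with probability at most $1/(p-1)\le3/M$. Since $\sum_v\binom Mv(3/M)^v\le e^3$, the probability of any such dependency is at most
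$$e^3\sum_{1\le t\le M^{c_1}}\Big[mp\Big(\frac{kt}M\Big)^k\Big]^t=o(1).$$
Fix rows for which no such dependency exists, and use the corresponding design.

For uniform $\beta$, any $\lfloor M^{c_1}\rfloor$ of the values $\langle a_e,\beta\rangle$ are then independent and uniform. Choose $c>0$ so that $2n^c\le M^{c_1}$ for large $M$. Condition on design indices satisfying (19). After averaging over the noise, the squared error of $\widehat f$ is a polynomial of degree at most $2n^c$ in the variables $\phi_e=\phi(\langle a_e,\beta\rangle)$. Its expectation is therefore unchanged if the $\phi_e$ are replaced by fully independent variables with the same marginals.

In that independent model, the data carry information about $\phi_e$ only through one observation with law $N(\sqrt{n_e}\,\varepsilon\phi_e,1)$. By (19), this law is within $O(M^{-1/2})$ of $N(0,1)$ in total variation. Since $\phi_e$ and its posterior mean are bounded by one, the Bayes risk for $\phi_e$ is at least $\operatorname{Var}(\phi_e)-o(1)\ge1/2-o(1)$.

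Averaging over $e$ gives $\mathcal R_n(\widehat f)\ge(1/2-o(1))\varepsilon^2$ along the sequence $n=n(M)$. By (18), the risk is not $O(n^{-\Delta'})$. ∎
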